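\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcounter{example}
\newenvironment{example}{\refstepcounter{example}\par\bigskip
\noindent\textit{Example~\theexample.} \rmfamily}{\hfill$\dashv$\bigskip}

\newcommand{\ltgc}{local-to-global consistency property}
\newcommand{\GCPB}{\mathrm{GCPB}}
\newcommand{\LS}{\mathrm{LS}}

\title{\bf Bag Consistency and the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Atserias and Kolaitis proved that a database schema is acyclic
  exactly when all pairwise consistent collections of bags over it are
  globally consistent. To refute this property for a cyclic schema,
  they shrink the schema to a member of one of two infinite families,
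  build a system of modular equations there, and carry the resulting
  bags back one deletion at a time. We give a simpler proof, in which
  a single counterexample is written down on the schema itself: project
  one table of zeros and ones on each hyperedge and remove an all-zero
  row. The bags so obtained agree on their common attributes, while a
  global witness would put $k$ pigeons into $k-1$ holes. The proof
  needs only two values in the domain of each attribute. For attributes
  that range over the non-negative integers, the same approach gives a
  short proof, directly from 3SAT, of the dichotomy theorem of Atserias
  and Kolaitis: global consistency of bags is decidable in polynomial
  time over each fixed acyclic schema and is NP-complete over each
  fixed cyclic one.
\end{abstract}

\section{Introduction} \label{sec:intro}

One of the oldest questions in database theory is whether several given
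tables are projections of a single table. If they are, they are called
globally consistent. An obvious necessary condition is that every two
of them be consistent. For relations, Beeri, Fagin, Maier, and
Yannakakis~\cite{BFMY83} proved that the schemas over which this
condition is always sufficient are the acyclic ones. Atserias and
Kolaitis~\cite{AK21} took up the question for bags, where projection
keeps duplicates. Their main structural result
\cite[Theorem~2]{AK21} is that the answer is the same: a schema has the
\ltgc\ for bags if and only if it is acyclic. Our aim is to give a
simpler proof of this theorem.

Most of the work lies in producing, for each cyclic schema, bags that
are pairwise consistent but not globally consistent. The simplest
argument for bags that we know of is the one in~\cite{AK21}, which is
kept in the later treatment~\cite{AK23}. It has three stages. First,
vertices and covered hyperedges are deleted until what remains is a
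cycle or the boundary of a simplex. Second, since these hypergraphs are
uniform and $d$-regular for some $d$, they carry an unsatisfiable
system of equations modulo~$d$ in the style of Tseitin~\cite{Tse68},
and a count of solutions gives pairwise consistency. Third, a
preservation lemma, with one case for each kind of deletion, transports
the counterexample back to the original schema.

We replace these stages by one construction. Call \emph{obstruction} a
family of disjoint, connected, pairwise adjacent sets of attributes
such that no hyperedge meets all of them. An uncovered clique is an
obstruction, and so is a chordless cycle cut suitably into three
pieces. Given an obstruction with $k$ sets, take the table whose $k$
rows are their indicator tuples. Its projection on each hyperedge has an
all-zero row, which we remove. This does not disturb agreement on
common attributes. However, a global witness would have only $k-1$
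rows, and each of the $k$ sets would need a row of its own. There is no
passage to a minimal hypergraph, no modular counting, and no
preservation lemma. Two values per attribute suffice, and this cannot
be lowered, since over one-element domains every schema has the
property.

Like~\cite{AK21}, we quote from~\cite{BFMY83} the equivalence of the
usual structural descriptions of acyclicity. No work is hidden in this
citation: in Lemma~\ref{lem:direct} we also obtain an obstruction
directly from the failure of the running intersection property, so that
the equivalence between that property and the \ltgc\ for bags is proved
from the definitions alone.

We then turn to the dichotomy theorem \cite[Theorem~4]{AK21}, for which
attributes range over the non-negative integers. It says that testing
bags over a fixed schema for global consistency is in polynomial time
for acyclic schemas and NP-complete for cyclic ones. An obstruction
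gives one reduction to any cyclic schema from a problem about line sums
of arrays, which we prove NP-hard from 3SAT. The remaining results
of~\cite{AK21}, on membership in NP when the schema is part of the input
and on the construction of small witnesses, are not treated here.

\paragraph{Related Work}
The corresponding theorem for probability distributions is due to
Vorob'ev~\cite{Vor62}. As explained in~\cite{AK20}, his proof also goes
through closure properties and the same two families of hypergraphs;
see~\cite{Bra16} for an account of these families. The Tseitin-style
construction appears in~\cite{AK20} and is extended to positive
commutative monoids in~\cite{AK23}.

We claim no novelty for the sufficiency of acyclicity. The induction is
the standard one, used in~\cite{AK21}. The case of two bags is treated
in~\cite{AK21} by linear programming and flows, but it is already
handled as an elementary transportation problem in~\cite{AK23}; our
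Lemma~\ref{lem:two} is the northwest corner rule applied one row at a
time.

Several ingredients of the counterexample have precedents. On the
triangle it is Specker's example~\cite{Spe60}, and on the $4$-cycle it
is the Popescu--Rohrlich box~\cite{PR94}. When all sets are singletons,
it is a violated clique inequality~\cite{Pad73}. Propagating a value
through a connected set of attributes is a standard device, used for
cycles in \cite[Lemma~6]{AK21}; to our recollection, it also occurs,
together with unit tuples and an exceptional all-zero tuple, in the
counterexample for relations in~\cite{BFMY83}. Obstructions are special
brambles~\cite{ST93,AGG07}, and the proof of Lemma~\ref{lem:direct} is
the familiar way of growing a tree decomposition into an unexplored
component. What we add is the observation that removing a zero row
turns any obstruction into a counterexample on the whole schema at
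once.

The NP-hardness of three-dimensional tables with prescribed line sums
is due to Irving and Jerrum~\cite{IJ94} and was sharpened by De Loera
and Onn~\cite{DO04}; it is quoted in~\cite{AK21}. The proof included
here combines cycle-cover gadgets in the manner of Valiant~\cite{Val79}
with slack entries, a usual tool in that literature. Our step from one
dimension to the next is a variant of \cite[Lemma~7]{AK21}.

\section{Preliminaries} \label{sec:prelims}

Each \emph{attribute} has a \emph{domain} of values. We assume
throughout that every domain has at least two elements, two of which we
name $0$ and $1$. For a finite set $X$ of attributes, an
\emph{$X$-tuple} $t$ assigns to each $A \in X$ a value $t(A)$ from its
domain, and $t[Z]$ is the restriction of $t$ to $Z \subseteq X$. The
\emph{zero tuple} assigns $0$ to every attribute; for $X = \emptyset$
it is the empty tuple. We write $[n]$ for $\{1,\ldots,n\}$.

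A \emph{bag} $R$ over $X$, also written $R(X)$, gives each $X$-tuple
$t$ a non-negative integer \emph{multiplicity} $R(t)$, in such a way
that the \emph{support} $\{t : R(t) \neq 0\}$ is finite. Its
\emph{marginal} on $Z \subseteq X$ is the bag $R[Z]$ given by
\begin{equation} \label{eqn:marginal}
  R[Z](z) := \sum_{t \,:\, t[Z] = z} R(t).
\end{equation}
A \emph{table} for $R$ is a sequence of $X$-tuples, called \emph{rows},
in which each $t$ occurs $R(t)$ times. Two tables represent the same
bag exactly when they differ by a permutation of the rows. Restricting
every row to $Z$ turns a table for $R$ into a table for $R[Z]$. Hence
marginals preserve the number of rows, and $R[Z][Y] = R[Y]$ for
$Y \subseteq Z \subseteq X$.

\section{Consistency of Two Bags} \label{sec:two}

Bags $R(X)$ and $S(Y)$ are \emph{consistent} if both are marginals of
one bag over $X \cup Y$, which is then called a \emph{witness}.

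\begin{lemma} \label{lem:two}
  Bags $R(X)$ and $S(Y)$ are consistent if and only if
  $R[X \cap Y] = S[X \cap Y]$.
\end{lemma}

\begin{proof}
  Let $Z = X \cap Y$. If $T$ is a witness, then $R[Z] = T[Z] = S[Z]$.
  Conversely, if $R[Z] = S[Z]$, then we can order the rows of tables
  $r_1,\ldots,r_n$ for $R$ and $s_1,\ldots,s_n$ for $S$ so that
  $r_i[Z] = s_i[Z]$ for every $i$. The tuples
  $r_1 \cup s_1,\ldots,r_n \cup s_n$ form a table for a witness.
\end{proof}

\section{Consistency of Many Bags} \label{sec:many}

A \emph{hypergraph}, or \emph{schema}, $H = (V,E)$ consists of a finite
non-empty family $E$ of finite non-empty sets of attributes, the
\emph{hyperedges}, and of their union $V$, the set of \emph{vertices}.
A \emph{collection of bags over $H$} has one bag $R_X$ over $X$ for each
$X \in E$. It is \emph{pairwise consistent} if every two of its bags
are consistent. It is \emph{globally consistent} if some bag $W$ over
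$V$, again called a \emph{witness}, satisfies $W[X] = R_X$ for all
$X \in E$. If pairwise consistency implies global consistency for all
collections over $H$, then $H$ has the \emph{\ltgc\ for bags}.

\paragraph{Conformal and Chordal Hypergraphs}
In the \emph{primal graph} $G$ of $H$, two distinct vertices of $V$ are
adjacent when some hyperedge contains both. We call $H$
\emph{conformal} if each clique of $G$ lies inside a hyperedge, and
\emph{chordal} if $G$ has no chordless cycle of length four or more.

\paragraph{Running Intersections and Join Trees}
The hypergraph $H$ has the \emph{running intersection property} if its
hyperedges can be listed so that the intersection of each one, after the
first, with the union of its predecessors lies inside a single
predecessor. A \emph{join tree} is a tree on $E$ in which, for each
vertex of $H$, the hyperedges containing it form a subtree.

\medskip

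These conditions describe the \emph{acyclic} hypergraphs; all other
hypergraphs are \emph{cyclic}. The original definition of acyclicity,
by articulation sets, will not be needed. We quote only the part of the
theorem of Beeri et al.\ that speaks about hypergraphs alone.

\begin{theorem}[part of Theorem 3.4 in \cite{BFMY83}] \label{thm:BFMY}
  For a hypergraph $H$, the following are equivalent:
  \begin{enumerate} \itemsep=0pt
  \item[(a)] $H$ is acyclic.
  \item[(b)] $H$ is conformal and chordal.
  \item[(c)] $H$ has the running intersection property.
  \item[(d)] $H$ has a join tree.
  \end{enumerate}
\end{theorem}

The main theorem adds a fifth condition to the list.

\begin{theorem}[Theorem 2 in \cite{AK21}] \label{thm:main}
  Let $H$ be a hypergraph whose attributes have at least two values
  each. Then each of (a)--(d) is equivalent to:
  \begin{enumerate} \itemsep=0pt
  \item[(e)] $H$ has the \ltgc\ for bags.
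  \end{enumerate}
\end{theorem}

The proof uses one definition and two lemmas. An \emph{obstruction} in
$H$ is a family of pairwise disjoint non-empty sets
$B_1,\ldots,B_k \subseteq V$, called \emph{blocks}, such that
\begin{enumerate} \itemsep=0pt
\item[(O1)] every block induces a connected subgraph of $G$;
\item[(O2)] every two blocks are joined by an edge of $G$;
\item[(O3)] every hyperedge is disjoint from at least one block.
\end{enumerate}

\begin{lemma} \label{lem:obstruction}
  If $H$ is not conformal or not chordal, then $H$ has an obstruction.
\end{lemma}

\begin{proof}
  If a clique lies in no hyperedge, take its vertices as singleton
  blocks. If $A_1,\ldots,A_n$ is a chordless cycle with $n \geq 4$,
  take $\{A_1\}$, $\{A_2\}$, and $\{A_3,\ldots,A_n\}$. No hyperedge
  meets all three, because no three vertices of the cycle are pairwise
  adjacent.
\end{proof}

\begin{lemma} \label{lem:pigeon}
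  If $H$ has an obstruction, then some collection of bags over $H$,
  using only the values $0$ and $1$, is pairwise consistent but not
  globally consistent.
\end{lemma}

\begin{proof}
  Let $B_1,\ldots,B_k$ be the blocks, and let $T$ be the bag over $V$
  with $k$ rows, the $i$-th of which is $1$ on $B_i$ and $0$ elsewhere.
  For each hyperedge $X$, the marginal $T[X]$ has a zero row by~(O3).
  Define
  \[
    R_X := T[X] \text{ with one zero row removed.}
  \]
  For $Z \subseteq X$, the marginal $R_X[Z]$ is $T[Z]$ with one zero row
  removed. This does not depend on $X$, so the collection is pairwise
  consistent by Lemma~\ref{lem:two}.

  Suppose that it has a witness $W$, and fix a table for $W$. This
  table has $k-1$ rows, as each $R_X$ does. Let $A$ be a vertex in a
  block. For any hyperedge $X$ containing $A$, exactly one row of $R_X$
  has a $1$ at $A$. So the same holds for $W$; let $f(A) \in [k-1]$ be
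  the position of that row. Now let $A$ and $A'$ be adjacent vertices
  of $B_1 \cup \cdots \cup B_k$, and let $X$ be a hyperedge containing
  both. Since $W[X] = R_X$, we have $f(A) = f(A')$ if and only if some
  row of $R_X$ has a $1$ at both $A$ and $A'$, that is, if and only if
  $A$ and $A'$ lie in the same block. Thus $f$ is constant on each
  block by~(O1), and it takes different values on different blocks
  by~(O2). But there are $k$ blocks and only $k-1$ values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Lemmas~\ref{lem:obstruction} and~\ref{lem:pigeon} show that (e)
  implies~(b). By Theorem~\ref{thm:BFMY}, it remains to show that (c)
  implies~(e). List the hyperedges as $X_1,\ldots,X_m$ according
  to~(c), and let $R_1(X_1),\ldots,R_m(X_m)$ be pairwise consistent.
  Starting from $W_1 = R_1$, we build bags $W_i$ over
  $X_1 \cup \cdots \cup X_i$ with marginals $R_1,\ldots,R_i$. For
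  $i \geq 2$, the set $Z = X_i \cap (X_1 \cup \cdots \cup X_{i-1})$
  equals $X_i \cap X_j$ for some $j < i$. Hence
  $W_{i-1}[Z] = R_j[Z] = R_i[Z]$. By Lemma~\ref{lem:two}, the bags
  $W_{i-1}$ and $R_i$ have a witness, which we take as $W_i$. Then
  $W_m$ witnesses global consistency.
\end{proof}

\begin{example}
  Let the hyperedges be the three-element subsets of a four-element
  set. The four singletons form an obstruction, and each $R_X$ has the
  rows $100$, $010$, $001$. A witness would have three rows and four
  columns, with one $1$ in each column and no two in the same row.
\end{example}

The proof of Theorem~\ref{thm:main} is complete. In relating (c)
and~(e), it used Theorem~\ref{thm:BFMY} only to get an obstruction from
the failure of~(c). For the reader who wants no citation at all, the
next lemma can take the place of Lemma~\ref{lem:obstruction}.

\begin{lemma} \label{lem:direct}
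  A hypergraph with no obstruction has the running intersection
  property.
\end{lemma}

\begin{proof}
  For $C \subseteq V$, let $N(C)$ be the set of vertices outside $C$
  with a neighbor in $C$. Every hyperedge that meets $C$ lies inside
  $C \cup N(C)$. We grow the required list, starting with any one
  hyperedge. Let $U$ be the union of the list, and call a set
  \emph{covered} if it lies inside a single listed hyperedge. We
  maintain the following invariant, which is clear at the start: every
  hyperedge inside $U$ is covered, and so is $N(C)$ for every connected
  component $C$ of $G - U$. Once $U = V$, the remaining hyperedges are
  covered and can be appended in any order.

  If $U \neq V$, let $C$ be a component of $G - U$. Being covered,
  $N(C)$ is a clique, so $C$ and the singletons of $N(C)$ satisfy (O1)
  and~(O2). Hence (O3) fails: some hyperedge $Y$ meets $C$ and contains
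  $N(C)$. Then $Y$ is unlisted and $Y \cap U = N(C)$ is covered, so we
  may append $Y$. To check the invariant, note that
  \[
    (C \cup N(C)) \cap (U \cup Y) = Y.
  \]
  A hyperedge inside $U \cup Y$ but not inside $U$ meets $C$, so it lies
  inside the left-hand side. A component $C'$ of $G - (U \cup Y)$ that
  is not a component of $G - U$ is a subset of $C$, so $N(C')$ also lies
  inside the left-hand side. Both are therefore covered by $Y$.
\end{proof}

\section{Complexity of Bag Consistency} \label{sec:complexity}

In this section, the domain of every attribute is the set of
non-negative integers. For a fixed hypergraph $H$, let $\GCPB(H)$ be the
problem of deciding whether a given collection of bags over $H$ is
globally consistent. A bag is given by its support, with multiplicities
in binary.

\begin{theorem}[Theorem 4 in \cite{AK21}] \label{thm:dichotomy}
  Let $H$ be a fixed hypergraph whose attributes range over the
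  non-negative integers. Then $\GCPB(H)$ is in P if $H$ is acyclic, and
  it is NP-complete if $H$ is cyclic.
\end{theorem}

\subsection{Line Sums}

A \emph{$k$-dimensional array} is a function
$\mu : I_1 \times \cdots \times I_k \to \mathbb{Z}$, where the $I_i$ are
finite non-empty sets, which we may take to consist of non-negative
integers. Its arguments are called \emph{cells}, and it is given by
listing all its entries. A \emph{line in direction $i$} is a set of
cells obtained by fixing all coordinates except the $i$-th. We write
$\nu \sim \mu$ if the arrays $\nu$ and $\mu$ have the same cells and the
same sum on every line. The problem $\LS_k$ asks: given a
$k$-dimensional array $\mu$ with non-negative line sums, but possibly
with negative entries, is there an array $\nu \geq 0$ with
$\nu \sim \mu$?

\begin{lemma} \label{lem:linesums}
  For every $k \geq 3$, the problem $\LS_k$ is NP-hard.
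\end{lemma}

\begin{proof}
  We first reduce 3SAT to $\LS_3$, and then $\LS_k$ to $\LS_{k+1}$.

  \paragraph{Step 1.}
  Take a formula in which each clause has three literals on three
  distinct variables. Build a directed graph whose vertices are the
  variables, the clauses, and some auxiliary vertices. For each
  variable $v$ and each $\ell \in \{v,\neg v\}$, let $c_1,\ldots,c_p$,
  with $p \geq 0$, be the clauses containing $\ell$, and add the cycle
  \[
    Q_\ell : \quad v \to a_0 \to c_1 \to a_1 \to \cdots \to c_p \to a_p
    \to v,
  \]
  where $a_0,\ldots,a_p$ are new auxiliary vertices. Add a loop at
  every vertex that is not a variable. Let $F$ be the adjacency matrix
  of this graph, except that $F(c,c) = 2$ for each clause $c$.

  Let $U_v$ be the set of vertices of $Q_v$ and $Q_{\neg v}$. These two
  cycles share only $v$. Every arc other than a loop at a clause has an
  auxiliary endpoint, so it lies inside exactly one of the sets $U_v$.
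  In particular, the arcs inside $U_v$ are those of the two cycles and
  the loops. Since $v$ has no loop, exactly two permutations of $U_v$
  send every vertex along an arc: for $\ell \in \{v,\neg v\}$, rotate
  $Q_\ell$ and fix the rest of $U_v$. Let $P_\ell$ be the matrix of this
  permutation, padded with zeros to the size of $F$.

  For a truth assignment $\alpha$, form a three-dimensional array
  $\mu_\alpha$ by stacking matrices. The layer of a variable $v$ is
  $P_\ell$, where $\ell \in \{v,\neg v\}$ is true under $\alpha$. One
  further \emph{slack} layer is $F$ minus the sum of the other layers.
  We make three observations.
  \begin{enumerate}
  \item \emph{The line sums of $\mu_\alpha$ are non-negative and
      independent of $\alpha$.} The layers add up to $F$. In the layer
    of $v$, row $q$ and column $q$ sum to $1$ if $q \in U_v$ and to $0$
    otherwise. This determines the row and column sums of the slack
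    layer. They are non-negative because each $U_v$ containing $q$
    contributes to $F$ a non-loop arc of its own out of $q$, and one
    into $q$.
  \item \emph{We have $\mu_\alpha \geq 0$ if and only if $\alpha$
      satisfies the formula.} An arc other than a loop at a clause is
    used by at most one variable layer. So the only entries that can be
    negative are the slack entries at $(c,c)$ for clauses $c$, and such
    an entry is $2$ minus the number of false literals in $c$.
  \item \emph{If $\nu \geq 0$ and $\nu \sim \mu_\alpha$, then
      $\nu = \mu_\beta$ for some assignment $\beta$.} By its row and
    column sums, the layer of $v$ in $\nu$ is the matrix of a
    permutation of $U_v$. It is bounded by $F$, so it is $P_v$ or
    $P_{\neg v}$. The slack layer is then determined by $F$.
  \end{enumerate}
  Thus, for any one assignment $\alpha$, the array $\mu_\alpha$ is an
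  instance of $\LS_3$, computable in polynomial time, whose answer is
  yes if and only if the formula is satisfiable.

  \paragraph{Step 2.}
  Given an instance $\mu$ of $\LS_k$, let $M = 2\sum_x |\mu(x)|$, and
  define $\mu'(x,0) = \mu(x)$ and $\mu'(x,1) = M$. The line sums of
  $\mu'$ are non-negative. If $\nu' \geq 0$ and $\nu' \sim \mu'$, then
  $\nu'(\cdot,0)$ is a solution for $\mu$. Conversely, if $\nu \geq 0$
  and $\nu \sim \mu$, put $\nu'(x,0) = \nu(x)$ and
  $\nu'(x,1) = M + \mu(x) - \nu(x)$. Then $\nu' \sim \mu'$. Also
  $\nu' \geq 0$, because $\mu(x) \geq -M/2$ and
  $\nu(x) \leq \sum_y \nu(y) = \sum_y \mu(y) \leq M/2$.
\end{proof}

\subsection{Decision Problem for a Fixed Schema}

\begin{lemma} \label{lem:reduction}
  If $H$ has an obstruction, then $\LS_k$ reduces to $\GCPB(H)$ in
  polynomial time for some $k \geq 3$.
\end{lemma}

\begin{proof}
  Take an obstruction $B_1,\ldots,B_k$ with $k$ as small as possible.
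  Any one or two blocks are met by a common hyperedge, so $k \geq 3$.
  By minimality, for each $i$ some hyperedge $Y_i$ meets all blocks
  other than $B_i$; by~(O3), it misses $B_i$.

  For a cell $x = (x_1,\ldots,x_k)$, let $t_x$ be the $V$-tuple that is
  $x_i$ on each $B_i$ and $0$ outside the blocks. For an array $\nu$,
  let $\nu^*$ give the value $\nu(x)$ to $t_x$, and the value $0$ to all
  other $V$-tuples. Define its marginals by~\eqref{eqn:marginal}, even
  if some values are negative. If a hyperedge $X$ misses $B_i$, then
  $t_x[X]$ does not depend on $x_i$, so every value of $\nu^*[X]$ is the
  sum of $\nu$ over a union of lines in direction $i$. For $X = Y_i$,
  the value at $t_x[X]$ is the sum over the single such line through
  $x$. Hence, for arrays with the same cells,
  \begin{equation} \label{eqn:same}
    \nu \sim \mu \quad\Longleftrightarrow\quad
    \nu^*[X] = \mu^*[X] \text{ for all } X \in E.
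  \end{equation}

  Map an instance $\mu$ of $\LS_k$ to the collection $R_X := \mu^*[X]$.
  These are bags, since the line sums of $\mu$ are non-negative. If
  $\nu \geq 0$ and $\nu \sim \mu$, then $\nu^*$ is a witness
  by~\eqref{eqn:same}. Conversely, let $W$ be a witness and let $t$ be
  in its support. For each hyperedge $X$, the tuple $t[X]$ is in the
  support of $R_X$, so it equals $t_x[X]$ for some cell $x$ depending
  on $X$. Therefore $t$ is $0$ outside the blocks, has values in $I_i$
  on $B_i$, and has equal values at adjacent vertices of the same
  block. By~(O1), we have $t = t_x$ for a single cell $x$. So
  $W = \nu^*$ for an array $\nu \geq 0$, and $\nu \sim \mu$
  by~\eqref{eqn:same}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
  If $H$ is acyclic, then by Theorem~\ref{thm:main} and
  Lemma~\ref{lem:two} it suffices to compare the marginals of every two
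  bags on their common attributes, which takes polynomial time. For
  every fixed $H$, the problem is in NP: if $n$ values occur in the
  input, then a witness has at most $n^{|V|}$ tuples in its support, and
  none of its multiplicities exceeds the largest one in the input. If
  $H$ is cyclic, then it has an obstruction by Theorem~\ref{thm:BFMY}
  and Lemma~\ref{lem:obstruction}, so the problem is NP-hard by
  Lemmas~\ref{lem:linesums} and~\ref{lem:reduction}.
\end{proof}

\section{Concluding Remarks} \label{sec:conclusions}

The failure of the \ltgc\ and the hardness of testing global
consistency both came from one object, a clique minor of the primal
graph whose blocks are not all met by any hyperedge. In both cases the
bags were defined simultaneously on all hyperedges, as the marginals of
a single integer-valued function that may take negative values. In
Lemma~\ref{lem:pigeon}, this function is $T$ minus one copy of the zero
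tuple. This is why no preservation lemma was needed.

Although the proof of Lemma~\ref{lem:pigeon} counts rows, the
counterexample is not special to bags. Build it from a smallest
obstruction, with hyperedges $Y_i$ as in Lemma~\ref{lem:reduction}, and
suppose that a $V$-tuple $t$ has $t[X]$ in the support of $R_X$ for
every hyperedge $X$. Then $t$ is $0$ outside the blocks, it is constant
on each block by~(O1), and it is $1$ on at most one block by~(O2). So
$t[Y_i]$ is the zero tuple for some $i$. This is impossible, because
$T[Y_i]$ had only one zero row, and we removed it. Thus the supports
are pairwise consistent relations with an empty join, and the functions
$R_X/(k-1)$ are pairwise consistent probability distributions with no
joint distribution. The same table therefore proves the necessity of
acyclicity in the theorems of Beeri et al.~\cite{BFMY83} and of
Vorob'ev~\cite{Vor62}, again with two values per attribute.

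\begin{thebibliography}{BFMY83}

\bibitem[AGG07]{AGG07}
I.~Adler, G.~Gottlob, and M.~Grohe.
\newblock Hypertree width and related hypergraph invariants.
\newblock {\em European J. Combin.}, 28(8):2167--2181, 2007.

\bibitem[AK20]{AK20}
A.~Atserias and Ph.~G. Kolaitis.
\newblock Consistency, acyclicity, and positive semirings.
\newblock arXiv:2009.09488, 2020.

\bibitem[AK21]{AK21}
A.~Atserias and Ph.~G. Kolaitis.
\newblock Structure and complexity of bag consistency.
\newblock In {\em Proc. PODS}, 2021. Statements are numbered as in
arXiv:2012.12126.

\bibitem[AK23]{AK23}
A.~Atserias and Ph.~G. Kolaitis.
\newblock Consistency of relations over monoids.
\newblock arXiv:2312.02023, 2023.

\bibitem[BFMY83]{BFMY83}
C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis.
\newblock On the desirability of acyclic database schemes.
\newblock {\em J. ACM}, 30(3):479--513, 1983.

\bibitem[Bra16]{Bra16}
J.~Brault-Baron.
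\newblock Hypergraph acyclicity revisited.
\newblock {\em ACM Comput. Surv.}, 49(3), 2016. arXiv:1403.7076.

\bibitem[DO04]{DO04}
J.~A. De~Loera and S.~Onn.
\newblock The complexity of three-way statistical tables.
\newblock {\em SIAM J. Comput.}, 33(4):819--836, 2004.

\bibitem[IJ94]{IJ94}
R.~W. Irving and M.~R. Jerrum.
\newblock Three-dimensional statistical data security problems.
\newblock {\em SIAM J. Comput.}, 23(1):170--184, 1994.

\bibitem[Pad73]{Pad73}
M.~W. Padberg.
\newblock On the facial structure of set packing polyhedra.
\newblock {\em Math. Programming}, 5:199--215, 1973.

\bibitem[PR94]{PR94}
S.~Popescu and D.~Rohrlich.
\newblock Quantum nonlocality as an axiom.
\newblock {\em Found. Phys.}, 24(3):379--385, 1994.

\bibitem[Spe60]{Spe60}
E.~Specker.
\newblock Die Logik nicht gleichzeitig entscheidbarer Aussagen.
\newblock {\em Dialectica}, 14:239--246, 1960.

\bibitem[ST93]{ST93}
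P.~D. Seymour and R.~Thomas.
\newblock Graph searching and a min-max theorem for tree-width.
\newblock {\em J. Combin. Theory Ser. B}, 58(1):22--33, 1993.

\bibitem[Tse68]{Tse68}
G.~S. Tseitin.
\newblock On the complexity of derivation in propositional calculus.
\newblock In {\em Studies in Constructive Mathematics and Mathematical
  Logic, Part II}, pages 115--125, 1968.

\bibitem[Val79]{Val79}
L.~G. Valiant.
\newblock The complexity of computing the permanent.
\newblock {\em Theoret. Comput. Sci.}, 8(2):189--201, 1979.

\bibitem[Vor62]{Vor62}
N.~N. Vorob'ev.
\newblock Consistent families of measures and their extensions.
\newblock {\em Theory Probab. Appl.}, 7(2):147--163, 1962.

\end{thebibliography}

\end{document}
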